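\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\op}[1]{\mathsf{#1}}

\title{The Generic Algebraic Degree of the Least-Squares Slope Change Problem with Several Shared Breakpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A continuous piecewise-linear trend can be fitted by least squares in closed form in two cases. One series leads to linear equations, and $J$ series with one shared breakpoint lead to a quadratic equation. We determine the degree and the Galois group of the equation that arises for $m$ breakpoints shared by $J\geq2$ series. We consider breakpoints strictly between observation times, with at least two observations per segment. We also impose a regularity condition, which holds for generic observation times, for equally spaced times with almost all segment lengths, and always when $m\leq2$. For generic data, we prove that the number $E(m,J)$ of complex critical points is given by an explicit continued fraction. It equals $12$ for two breakpoints, and $56$ or $72$ for three. It is exponential in $m$, does not depend on $J$ once $J\geq m$, and is less than $10.57^m$ for every $J$. For $m\geq2$, we prove that the Galois group is the full symmetric group. Hence, for almost all integer data whose optimal breakpoints are placed as above, every optimal breakpoint has degree exactly $E(m,J)$ over $\Q$ and cannot be expressed by radicals. When only $k\geq2$ of the series may change slope, the degree is $E(m,k)$.
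\end{abstract}

\section{Introduction}

When several signals respond to the same events, their trends change at the same times. A standard model is a continuous piecewise-linear function for each signal, with breakpoints common to all signals. Its least-squares fit is a nonconvex problem, but exact formulas are known in two cases. For a single series, Hudson \cite{hudson} showed that slope changes lying strictly between observation times are found by intersecting separately fitted lines. For any number of series and a single breakpoint, Narula and Dey \cite{nd} showed that such a breakpoint is a root of a quadratic polynomial. This fact is the basis of their linear-time algorithm. They also observed that the root can be irrational, and they left the case of several shared breakpoints open.

We ask what replaces their quadratic polynomial when there are $m$ breakpoints. Its degree measures the intrinsic difficulty of exact fitting, since every exact algorithm has to return one of its roots. Its Galois group tells us whether the problem can be split into simpler ones, for instance one quadratic equation per breakpoint. For generic instances, we determine both, for all numbers of breakpoints and series.

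\subsection{Problem formulation}

We observe $y_i\in\R^J$ at times $x_1<\cdots<x_T$. Given $m\geq1$ and $k\leq J$, we consider
\begin{equation}\label{eq:problem}
\min\ \sum_{i=1}^T\Big\|y_i-\alpha-\beta x_i-\sum_{s=1}^m\delta_s(x_i-z_s)_+\Big\|_2^2
\end{equation}
over $z_1\leq\cdots\leq z_m$ and $\alpha,\beta,\delta_1,\ldots,\delta_m\in\R^J$, where $\delta_1,\ldots,\delta_m$ must be supported on a common set of $k$ coordinates. As in \cite{nd}, the problem is \emph{dense} if $k=J$ and \emph{sparse} otherwise.

A \emph{design} consists of the times $x_i$ and a partition of $[T]$ into consecutive \emph{segments} $S_0,\ldots,S_m$ of sizes $n_0,\ldots,n_m\geq2$. Its \emph{cell} is the open box of all $z$ for which each $z_s$ lies strictly between the last time in $S_{s-1}$ and the first time in $S_s$. For fixed $z$ in the cell, the dense problem is a linear regression. Up to an additive constant, its value is a rational function $F(z)$, given in Lemma~\ref{lem:profile}, with a denominator $D(z)$ that is positive on $\R^m$. A \emph{critical point} is a point $z\in\C^m$ with $D(z)\neq0$ and $\nabla F(z)=0$. Every optimal $z$ of the dense problem that lies in the cell is a critical point. A statement holds for \emph{general} data if it holds outside the zero set of a nonzero polynomial.

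\subsection{Related literature}

\paragraph{Shared breakpoints.} Problem \eqref{eq:problem} has exact mixed-integer formulations \cite{ndx}, and the consistency of a penalized version is studied in \cite{do}. The closest earlier result is that of \cite{nd} for $m=1$. We are not aware of a determination of the degree for any $m\geq2$ and $J\geq2$.

\paragraph{Algebraic degree in optimization.} Bajaj \cite{bajaj} used Galois theory to rule out formulas in radicals for geometric optimization problems. For least squares over an algebraic variety, the number of critical points is the Euclidean distance (ED) degree of \cite{dhost}. It was expressed as an Euler characteristic in \cite{ah,mrw}, and its drop for special metrics was expressed through vanishing cycles in \cite{defect}. Our count starts from these ideas. In our problem the metric is dictated by the data and is very special, and the main task is to evaluate the contribution of the resulting singularities. For a different approximation problem, the Galois group of one optimal breakpoint is computed in \cite{filipovic}.

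\paragraph{Connection to ReLU networks.} Problem \eqref{eq:problem} trains a ReLU network with one input, $m$ hidden units, $J$ outputs, and an affine skip connection. With one output, training reduces to finitely many convex problems \cite{arora}. With two inputs and two outputs, specially constructed data can force weights of arbitrarily large degree \cite{bertschinger}. ED degrees of shallow networks with polynomial activations are computed in \cite{graziani}. Our results concern ReLU units, one input, and typical data.

\section{Main results}\label{sec:main}

\subsection{Degree and Galois group}

\begin{definition}\label{def:E}
Let $C_1(t):=0$ and $C_{J+1}(t):=1/(1-tC_J(t))$. The integers $E(m,J)$ are defined by
\begin{equation}\label{eq:gf}
\sum_{m\geq0}E(m,J)u^m=\left(1-2u\,\frac{1+p\,C_J(t)}{1-p\,C_J(t)}\right)^{-1},\qquad p:=\frac{2u}{1-u^2},\qquad t:=\frac{p(1-p)}{1-2p}.
\end{equation}
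\end{definition}

The $C_J$ are the truncations of the continued fraction for the Catalan numbers. Table~\ref{tab:E} lists the first values of $E$. Our theorems use a transversality condition on the design, which we call \emph{regularity} (Definition~\ref{def:regular}). It does not involve $J$ or the observations.

\begin{theorem}\label{thm:count}
Let $m\geq1$ and $J\geq2$.
\begin{enumerate}
\item[(a)] For a regular design and general data, $F$ has exactly $E(m,J)$ critical points. For every design and all data, it has at most $E(m,J)$ isolated critical points.
\item[(b)] For any segment sizes, the design is regular for general times. For $x_i=i$, it is regular for all $(n_0,\ldots,n_m)$ outside the zero set of a nonzero polynomial. For $m\leq2$, every design is regular.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:galois}
Let $m\geq2$ and $2\leq k\leq J$, and fix a regular design with rational times.
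\begin{enumerate}
\item[(a)] The following holds for all but a fraction $O(N^{-1/2}\log N)$ of the integer data in $[-N,N]^{TJ}$, as $N\to\infty$. If an optimal solution of \eqref{eq:problem} has $z$ in the cell, then each $z_s$ has degree exactly $E(m,k)$ over $\Q$, and the Galois group of its minimal polynomial is the full symmetric group.
\item[(b)] Take the values at $x_1,\ldots,x_T$ of any feasible fit with $z$ in the cell and all $\delta_s\neq0$. For all data in an open cone around these values, the minimum in \eqref{eq:problem} is attained and every optimal $z$ lies in the cell.
\end{enumerate}
\end{theorem}

\begin{table}[htbp]
\centering
\caption{The degree $E(m,J)$. The column $m=1$ is the quadratic equation of \cite{nd}.}
\label{tab:E}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|rrrrrr}
\hline
&$m=1$&$m=2$&$m=3$&$m=4$&$m=5$&$m=6$\\
\hline
$J=2$&2&12&56&280&1376&6792\\
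$J=3$&2&12&72&472&3200&22152\\
$J=4$&2&12&72&504&3776&29544\\
$J=5$&2&12&72&504&3840&31080\\
$J\geq6$&2&12&72&504&3840&31208\\
\hline
\end{tabular}
\end{table}

By (b), the hypothesis of Theorem~\ref{thm:galois}(a) is met whenever the model is correct and the noise is small, and hence by a positive proportion of all integer data. The alternating group on $E(m,k)\geq12$ letters is simple. Therefore the breakpoints in (a) cannot be reached from $\Q$ by successively adjoining radicals and roots of polynomials of degree less than $E(m,k)$. In particular, the closed forms of \cite{hudson,nd} do not extend to any case with $m\geq2$ and $k\geq2$.

\begin{corollary}\label{cor:growth}
Let $\gamma:=3+\sqrt5+\sqrt{15+6\sqrt5}=10.566\ldots$ For $m,J\geq2$,
$$E(m,2)\leq E(m,J)\leq E(m,m)\leq\gamma^m,$$
and $E(m,J)=E(m,m)$ if $J\geq m$. The base $\gamma$ cannot be lowered. Moreover, $E(m,2)=\Theta(\gamma_2^m)$, where $\gamma_2=4.93\ldots$ is the largest root of $\zeta^3-4\zeta^2-5\zeta+2$.
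\end{corollary}

\begin{proof}
Write \eqref{eq:gf} as $1/(1-Z(u))$. The series $p$, $t$, $C_J$, and $Z$ have nonnegative coefficients. The $C_J$ increase coefficientwise to the Catalan series $C_\infty$ and agree with it through $t^{J-2}$. Since $t^j$ first affects the coefficient of $u^{j+2}$, the comparisons follow. Now take $J=\infty$. At $u=1/\gamma$ we have $p=(3-\sqrt5)/4$, $t=1/4$, $C_\infty=2$, and $Z=2\sqrt5/\gamma<1$. Induction on $m$ then gives $E(m,m)\gamma^{-m}\leq1$. For $u>1/\gamma$, the series $Z$ diverges, and so does $1/(1-Z)$. For $J=2$, \eqref{eq:gf} equals $(1-2u-u^2)/(1-4u-5u^2+2u^3)$.
\end{proof}

Thus an algorithm that returns breakpoints as roots of rational polynomials, as in \cite[Definition~1]{nd}, needs polynomials of degree exponential in $m$ on typical data, already for two series. Additional series never raise the base of the exponential above $\gamma$.

\subsection{Outline of the proofs}

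\paragraph{Step 1: a tridiagonal dual.} Dualizing the continuity constraints gives a quadratic objective on a product of $m$ cones of rank-one matrices. For fixed $z$, its quadratic part $q$ is given by a tridiagonal matrix $M(z)$.

\paragraph{Step 2: reduction to blocks.} The number of critical points is determined by the singularities of $q$. Zero off-diagonal entries split $M(z)$ into blocks. A singular point of $q$ assigns a vector $w\in\C^J$ with $w\cdot w=0$ to each singular block, and neighboring blocks receive orthogonal vectors.

\paragraph{Step 3: the contribution of one block.} We do not compute this directly. For $J=2$, an additional symmetry makes the total contribution known in advance for a special choice of parameters. Partial fractions then isolate one block.

\paragraph{Step 4: summation over the dimensions.} Orthogonality between neighbors is a Radon transform on a quadric. It leads to a linear recurrence, whose solution gives \eqref{eq:gf}.

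\paragraph{Step 5: the Galois group.} A pair of critical points can be recovered from the difference of their multipliers by extracting $m$ square roots. This gives both double transitivity and a transposition.

Section~\ref{sec:count} carries out Steps~1 to~4, and Section~\ref{sec:galois} carries out Step~5.

\section{Counting the Critical Points}\label{sec:count}

All inner products are bilinear, with no complex conjugation. Throughout, $J\geq2$ and $\sigma:=(-1)^J$.

\subsection{Preliminaries}

Let $e(\zeta):=(1,\zeta)^\top$ and $e^\perp(\zeta):=(-\zeta,1)^\top$, and write $e_s,e_s^\perp$ for their values at $z_s$. Put $G_s:=\sum_{i\in S_s}e(x_i)e(x_i)^\top$, $K_s:=G_s^{-1}$, and $K_{[s,t]}:=(G_s+\cdots+G_t)^{-1}$. Let $\hat\theta_s\in\R^{2\times J}$ hold the intercepts and slopes of the lines fitted to $S_s$ alone, and let $Y_s:=\hat\theta_s-\hat\theta_{s-1}$. The linear map $y\mapsto Y=(Y_1,\ldots,Y_m)$ is surjective. Define a positive definite $2m\times2m$ matrix $\K$ by
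$$(\K X)_s:=K_{s-1}(X_s-X_{s-1})+K_s(X_s-X_{s+1}),\qquad X_0=X_{m+1}=0.$$
Let $M(z)$ be the tridiagonal matrix with entries $M_{st}=e_s^\top\K_{st}e_t$. Let $D:=\det M$, and let $g(z)$ be the matrix with rows $e_s^\top Y_s$. Finally, let $\mathcal X$ be the variety of tuples $\Lambda=(\Lambda_1,\ldots,\Lambda_m)$ of complex $2\times J$ matrices of rank at most one, and put
$$q(\Lambda):=\tfrac12\langle\Lambda,\K\Lambda\rangle,\qquad f(\Lambda):=q(\Lambda)-\langle Y,\Lambda\rangle.$$
We write $\Lambda_s=e_s\lambda_s^\top$ with $\lambda_s\in\C^J$, so that $q=\frac12\sum_{s,t}M_{st}\,\lambda_s\cdot\lambda_t$.

\begin{lemma}\label{lem:profile}
We have $F=\operatorname{tr}(g^\top M^{-1}g)$. For general $Y$, the critical points of $F$ are nondegenerate. They correspond bijectively to the critical points of $f$ on the smooth locus of $\mathcal X$, and to the solutions $(z,\delta,\lambda)$ of
\begin{equation}\label{eq:crit}
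Y_s=(\K\Lambda)_s+e_s^\perp\delta_s^\top,\qquad\delta_s\cdot\lambda_s=0,\qquad s\in[m].
\end{equation}
\end{lemma}

\begin{proof}
Up to a constant, the loss of lines $\theta_0,\ldots,\theta_m$ is $\sum_s\operatorname{tr}(\theta_s-\hat\theta_s)^\top G_s(\theta_s-\hat\theta_s)$. Continuity means $e_s^\top(\theta_s-\theta_{s-1})=0$. Lagrange multipliers give the formula for $F$. Where $D\neq0$, eliminating $\lambda$ from $f$ gives $\lambda=M^{-1}g$ and the value $-F/2$. The critical equations of $f$ in $(z,\lambda)$ are \eqref{eq:crit}.

Let $\mathcal C:=\{(z,\delta,\lambda):\delta_s\cdot\lambda_s=0\text{ for all }s\}$. This variety is irreducible of dimension $2mJ$, also if $z_s=\infty$ is allowed. Equation \eqref{eq:crit} maps it to the space of all $Y$, which has the same dimension. Hence a general fiber is finite and reduced, and it avoids the loci $z_s=\infty$, $\lambda_s=0$, and $D=0$.
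\end{proof}

\subsection{Regular designs}

In the rest of this section, $z_s$ ranges over $\PP^1$, and $e_s$ is a local lift of $z_s$ to $\C^2$. For an interval $I\subseteq[m]$, let $M_I$ be the corresponding principal submatrix. Put $b_s:=M_{s,s+1}=-e_s^\top K_se_{s+1}$. At a given $z$, the vanishing entries $b_s$ of $M_I$ are its \emph{cuts}, and they split $I$ into \emph{blocks}. A block is \emph{singular} if its determinant vanishes. Its kernel is then spanned by a vector $\mu$ with nonzero first and last entries, and deleting its first index leaves an invertible matrix.

\begin{definition}\label{def:regular}
A design is \emph{regular} if, for all intervals $I$ and all $z\in(\PP^1)^I$, the differentials $db_s$ of the cuts and $\mu^\top(dM_I)\mu$ of the singular blocks are linearly independent.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
Irregularity is a constructible condition on $G_0,\ldots,G_m$, defined over $\Q$. For the first two claims, we may therefore take the parameters, that is, the $x_i$ or the $n_s$, to be algebraically independent. Let $\F_t$ be the algebraic closure of the field generated by the parameters of $S_0,\ldots,S_t$. Then
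\begin{equation}\label{eq:generic}
e^\top K_{[s,t]}e\notin\F_{t-1}\qquad\text{for } s\leq t\text{ and } 0\neq e\in\F_{t-1}^2.
\end{equation}
Indeed, for $e=(a,b)^\top$ this quantity is $\sum_i(ax_i-b)^2/\sum_{i<j}(x_i-x_j)^2$, with sums over $S_s\cup\cdots\cup S_t$. In the first case, only the denominator contains products of two distinct times in $S_t$. In the second case, the quotient is a nonzero rational function of $n_t$ that tends to zero as $n_t\to\infty$.

The argument is the same for every $I$, so let $I=[m]$. Suppose there is a nontrivial linear relation, with coefficients $\beta_s$ on the $db_s$, and put $\beta_s=0$ if $s$ is not a cut. Call a singular block \emph{used} if its coefficient is nonzero. For a used block $[s,t]$, extend $\mu$ by zero and put $\theta_j:=K_j(\mu_{j+1}e_{j+1}-\mu_je_j)$. Then $M\mu=0$ says that $e_j^\top(\theta_{j-1}-\theta_j)=0$. So the $dz_j$-component of $\mu^\top(dM)\mu$ vanishes exactly when $\mu_j=0$ or $\theta_{j-1}=\theta_j$. The relation forces this component to vanish, except at $j=s$ if $\beta_{s-1}\neq0$ and at $j=t$ if $\beta_t\neq0$. Let $i$ be minimal such that $\mu_i,\ldots,\mu_t$ are all nonzero. Call the block \emph{anchored} if $i=s$ and $\beta_{s-1}\neq0$. If it is not anchored, then $\theta_{i-1}=\cdots=\theta_{t-1}$, and summing the vectors $G_j\theta_j$ gives
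\begin{equation}\label{eq:free}
\theta_{t-1}-\theta_t=\mu_t(K_{[i-1,t-1]}+K_t)e_t\neq0.
\end{equation}

We show by induction that $\beta_t\neq0$ implies $z_{t+1}\in\PP^1(\F_t)$. Since $b_t=0$, it suffices to show that $z_t\in\PP^1(\F_t)$. If the block $[s,t]$ ending at $t$ is not used, then the $dz_t$-component of the relation gives $\beta_{t-1}\neq0$, and induction applies. If it is used and not anchored, then $e_t^\top(K_{[i-1,t-1]}+K_t)e_t=0$. If it is anchored, then $z_s\in\PP^1(\F_{s-1})$, which settles the case $s=t$. For $s<t$, we have $\theta_s=\cdots=\theta_{t-1}=K'(\mu_te_t-\mu_se_s)$ with $K':=K_{[s,t-1]}$, and therefore
$$e_s^\top(K_{s-1}+K')e_s\cdot e_t^\top(K'+K_t)e_t=(e_s^\top K'e_t)^2.$$
Both equations for $z_t$ are nontrivial by \eqref{eq:generic}. This completes the induction.

Some used block $[s,t]$ has $\beta_t=0$, since the last cut in the relation, if there is one, must be followed by a used block. For this block $\theta_{t-1}=\theta_t$ unless $s=t$ and $\beta_{s-1}\neq0$, so by \eqref{eq:free} it is anchored. Then $\theta_s=\cdots=\theta_t$, which gives $e_s^\top(K_{s-1}+K_{[s,t]})e_s=0$. This contradicts \eqref{eq:generic}.

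Now consider an arbitrary design with $m\leq2$. By \eqref{eq:free}, a relation requires $m=2$ and $M(z)=0$. A real congruence makes $K_1$ the identity, so that $e_2$ is a rotation of $e_1$ by a right angle. As $z_2$ is not real, $K_1+K_2$ is proportional to the adjugate of $K_0+K_1$. Hence $K_0,K_1,K_2$ are linearly dependent, and so are $G_0,G_1,G_2$. Some nonzero real polynomial of degree at most two then sums to zero on each segment. It has three distinct roots, which is impossible.
\end{proof}

From now on, the design is regular. Let $L_s$ be the tautological line bundle on the $s$th factor of $\mathcal B:=(\PP^1)^m$, with Chern class $-h_s$. The pairs $(z,\Lambda)$ form the vector bundle $\mathcal V:=\bigoplus_sL_s\otimes\C^J$. For a function $q$ on a smooth variety, let $\nu$ be one minus the Euler characteristic of the Milnor fiber at the points of $\{q=0\}$, and zero elsewhere.

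Let $r=r(z)$ be the number of singular blocks of $M(z)$. Let $\mathcal N\subseteq\mathcal V$ consist of the points such that $\lambda_s=0$ outside the singular blocks and $\lambda_s=\mu_sw_i$ on the $i$th singular block, where $w_i\cdot w_i=0$, and $w_i\cdot w_{i+1}=0$ whenever these two blocks are separated by a single cut.

\begin{lemma}\label{lem:nu}
For the function $q$ on $\mathcal V$, we have $\nu=\sigma^{m-r}\1_{\mathcal N}$.
\end{lemma}

\begin{proof}
Fix $z$, and let $s_1<\cdots<s_r$ be the first indices of its singular blocks. Near $z$, the Schur complement of $M$ onto these indices is defined and tridiagonal. Its diagonal entries $a_i$ have differentials $\mu^\top(dM)\mu$ at $z$. Its $i$th off-diagonal entry $B_i$ is a unit times the product of the cuts between $s_i$ and $s_{i+1}$, and we absorb the unit into one of these cuts. By regularity, the $a_i$ and the cuts are part of a local coordinate system. Completing squares writes $q$ as the sum of a nondegenerate form in $(m-r)J$ variables and
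$$q':=\tfrac12\sum_ia_i\,w_i\cdot w_i+\sum_iB_i\,w_i\cdot w_{i+1}.$$
So the critical points of $q$ over $z$ are the points of $\mathcal N$, and the nondegenerate form contributes the factor $\sigma^{m-r}$ to $\nu$.

It remains to show that the Milnor fiber of $q'$ at a critical point has Euler characteristic zero. If $B_i$ has two factors $b,b'$, the circle action $(b,b')\mapsto(\epsilon b,\epsilon^{-1}b')$ preserves $q'$. Passing to fixed points preserves the Euler characteristic and deletes this term. We are left with $\sum_jt_j\phi_j(w)$, where the $t_j$ are coordinates and all $t_j$ and $\phi_j$ vanish at the point. Its Milnor fiber projects to $w$ with convex fibers, and it is homotopy equivalent to the complement of $\{\phi=0\}$ in a small ball. That complement has Euler characteristic zero, because the link of a complex analytic germ does \cite{sullivan}.
\end{proof}

\subsection{Reduction to blocks}

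We use MacPherson's Chern class $c_*(\varphi)$ of a constructible function $\varphi$ \cite{macpherson}. It is linear and commutes with proper pushforward, where the pushforward of a function takes weighted Euler characteristics of the fibers. On a smooth variety $W$, put $\op s(\varphi):=c_*(\varphi)/c(TW)$. This class commutes with pullback under submersions, and a smooth divisor of class $Z$ has $\op s=Z/(1+Z)$. For projective $W$, put $\langle a\rangle_W:=\int_Wc(TW)\,a$, so that $\langle\op s(\varphi)\rangle_W=\chi(\varphi)$.

Suppose that a torus scales the summands of a vector bundle $\mathcal U$ over a smooth projective $W$, and that $\varphi$ is an invariant function on $\mathcal U$. Let $[\varphi]$ be its equivariant Chern class \cite{ohmoto}, divided by $c(TW)$ and by the equivariant Euler class of $\mathcal U$. For a function supported on the zero section, $[\varphi]=\op s(\varphi|_W)$. Also $[1]=\prod(1+\omega)/\omega$, where $\omega$ runs over the equivariant Chern roots of $\mathcal U$. We need four standard facts. Their equivariant forms follow from the ordinary ones on finite approximations of the Borel construction.
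\begin{enumerate}
\item[(C1)] The class $[\varphi]$ is unchanged when $\mathcal U$ is embedded in a larger bundle. Pushing forward along a projective factor $W'$ of the base applies $\langle\cdot\rangle_{W'}$.
\item[(C2)] For functions $\varphi,\psi$ on bundles $\mathcal U,\mathcal U'$ over $W$, we have $[\varphi\psi]=[\varphi][\psi]$ on $\mathcal U\oplus\mathcal U'$ if they are transversal. This holds if, near each common point of their closed supports, they depend on disjoint groups of analytic coordinates \cite{schurmann}.
\item[(C3)] If $q$ is a function of weight $\omega$ on $\mathcal U$, then $(1+\omega)[\1_{q\neq0}]=[1]-[\nu]$ \cite{pp}.
\item[(C4)] Let $\C^*$ act by scalars, with parameter $\tau$. Let $\pi:\PP\mathcal U\to W$ be the projection and $\xi:=c_1(\mathcal O(1))$. Then $[\varphi]=\op s(\varphi|_W)+c(TW)^{-1}\pi_*\big(c_*(\PP\varphi)/(\tau-\xi)\big)$. This follows by pushing forward from the tautological line bundle.
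\end{enumerate}

\begin{lemma}\label{lem:euler}
For general $Y$, the number of critical points is $(-1)^m\langle[\sigma^r\1_{\mathcal N}]\rangle_{\mathcal B}$, evaluated at $\tau=-1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:profile}, this number is the ED degree of the cone $\mathcal X$ for the form $q$. By \cite{mrw}, it equals $(-1)^{\dim\PP\mathcal X}\chi_0$. Here $\chi_0$ is the Euler characteristic of $\PP\mathcal X$ minus $\{q=0\}$ and a general hyperplane, weighted by the local Euler obstruction. At the vertex of the cone over $\PP^1\times\PP^{J-1}$, this obstruction is the Euler characteristic of the complement of a general hyperplane section, namely $2J-2(J-1)=\chi(\PP^1)$. The obstruction is multiplicative, so on $\mathcal X$ it is the pushforward of the function $1$ from $\mathcal V$. Removing a general hyperplane divides $c_*$ by $1+\xi$. So (C4) and (C3) give, at $\tau=-1$,
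$$\chi_0=-\langle[\1_{q\neq0}]\rangle_{\mathcal B}=\langle[1]-[\nu]\rangle_{\mathcal B}.$$
Here $[1]=\prod_s(h_s/(1+h_s))^J=0$. Now use Lemma~\ref{lem:nu} and $\dim\PP\mathcal X=m(J+1)-1$.
\end{proof}

\paragraph{Transfer operators.} A class $a$ on $(\PP^1)^{[s,t]}$ defines an operator on $H^*(\PP^1)=\Q1\oplus\Q h$. It maps $\phi(h)$ to the class obtained from $a\,\phi(h_t)$ by applying $\langle\cdot\rangle$ in the factors $s+1,\ldots,t$. A cut has class $h_s+h_{s+1}-2h_sh_{s+1}$, and its operator is the identity. Hence joining two intervals by a cut multiplies their operators. The condition $b_s\neq0$ has the operator $\op U$ with $\op U1=1$ and $\op Uh=1-h$. Let $\op N$ be multiplication by $h$. Then $\op U^2=1$, $\op N^2=0$, and $\op{NUN}=\op N$.

Give each index the weight $u(1+2\kappa h_s)$. The sum of the operators of a single block over all lengths is then $\op O_\kappa:=u(1-u\op U-2\kappa\op N)^{-1}$. The sum over all sequences of blocks is $\op G_\kappa:=(1-\op O_\kappa)^{-1}$. Since every $z$ has exactly one decomposition into blocks,
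\begin{equation}\label{eq:total}
1+\langle(\op G_\kappa-1)1\rangle_{\PP^1}=\sum_{m\geq0}u^m(2+2\kappa)^m.
\end{equation}
Put $\op R:=(1-u\op U)^{-1}=(1+u\op U)/(1-u^2)$. Then $\op{NRN}=u\op N/(1-u^2)$ and $\op{NR}^2\op N=2u\op N/(1-u^2)^2$. Thus $\Pi:=(1-u^2)^2\,\op{RNR}/(2u)$ satisfies $\Pi^2=\Pi$. Expanding in $\kappa$ gives, with $p$ as in \eqref{eq:gf},
\begin{equation}\label{eq:rankone}
\op O_\kappa=\op O_0+\frac{\kappa p^2}{1-\kappa p}\,\Pi.
\end{equation}

\subsection{The contribution of one block}

On $\bigoplus_{s\in I}L_s$, let $\psi_I$ be the indicator function of the nonzero kernel vectors of $M_I(z)$, over those $z$ at which $M_I$ has no cut. Let $\op A_I(\tau)$ be the operator of $[\psi_I]$. By (C4), it is a polynomial in $1/\tau$ without constant term. Its coefficient of $1/\tau$ is the operator of the condition that $I$ is a single singular block.

We will multiply such functions for consecutive intervals, together with the indicator functions of the cuts between them. Rule (C2) applies to these products. Indeed, apply the Schur complement of Lemma~\ref{lem:nu} to each $M_I$. After a change of its own fiber coordinates, $\psi_I$ depends on $z$ only through the $a_i$ and the cuts inside $I$. By regularity, these functions, for all the intervals, and the separating cuts are independent coordinates.

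\begin{lemma}\label{lem:block}
The operator $\op A_I$ depends only on $|I|$. With $c:=p^2/(1+2p)$,
$$\op A(\tau):=\sum_{n\geq1}u^n\op A_{[n]}(\tau)=\frac{c}{\tau-p+c}\,\Pi.$$
\end{lemma}

\begin{proof}
Take $J=2$, with coordinates on $\C^2$ in which $w\cdot w=2w^+w^-$. Scale the two coordinates separately, with parameters $\tau$ and $\tau'$. Then $q$ has weight $\tau+\tau'$. Setting $\tau'=-1-\tau$ in (C3) gives, for every interval $I$,
\begin{equation}\label{eq:conservation}
[\1_{\mathcal N}]=[1]=\prod_{s\in I}\frac{(\tau+h_s)(\tau'+h_s)}{(\tau-h_s)(\tau'-h_s)}=\prod_{s\in I}(1+2\kappa h_s),\qquad\kappa=\frac1{\tau(1+\tau)}.
\end{equation}
At a point of $\mathcal N$, each block has type $0$, $+$, or $-$, according to whether $\lambda$ vanishes on it or $w$ lies on the first or second axis. The only restriction is that $+$ and $-$ are never neighbors. So the operator of the left side of \eqref{eq:conservation} is $\op A_I(\tau)+\op A_I(\tau')$, plus terms built from blocks of type $0$ and from shorter intervals. The two displayed terms have their poles at $\tau=0$ and $\tau=-1$, respectively, and vanish at infinity. By induction, \eqref{eq:conservation} determines $\op A_I$ from $|I|$ alone.

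Maximal runs of blocks of nonzero type have the series $\op B:=\hat{\op A}(\tau)+\hat{\op A}(\tau')$, where $\hat{\op A}:=\op A(1-\op A)^{-1}$. Summing \eqref{eq:conservation} over all lengths gives $((1+\op B)^{-1}-\op O_0)^{-1}=\op G_\kappa$. By \eqref{eq:rankone},
$$\op B=\frac{p^2}{\tau(1+\tau)-p(1+p)}\,\Pi=\Big(\frac c{\tau-p}+\frac c{\tau'-p}\Big)\Pi.$$
Separating the poles in each coefficient of $u$ gives $\hat{\op A}(\tau)=c\,\Pi/(\tau-p)$, which is equivalent to the claim.
\end{proof}

\subsection{Summation over the dimensions}

Let $Q:=\{w\cdot w=0\}\subset\PP^{J-1}$, with hyperplane class $H$. For $0\leq n\leq J$, put $\varepsilon_n:=(H/(1+H))^{J-n}$. This is the class $\op s$ of the section $Q_n$ of $Q$ by a nondegenerate $n$-dimensional subspace of $\C^J$. Thus $\varepsilon_0=\varepsilon_1=0$, $\varepsilon_J=1$, and $\langle\varepsilon_n\rangle_Q=\chi_n:=2\lfloor n/2\rfloor$. Let $\mathcal R$ be the operator on $H^*(Q)$ of the condition $w\cdot w'=0$ on $Q\times Q$, defined as for $\PP^1$ above. By homogeneity, this incidence relation is locally trivial over each factor. So (C2) applies to chains of such conditions, and $\mathcal R\varepsilon_n$ is the class of the function $w\mapsto\chi(Q_n\cap w^\perp)$.

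\begin{lemma}\label{lem:radon}
For $2\leq n\leq J$, we have $\mathcal R(\varepsilon_n+\varepsilon_{n-1})=(2n-4)\varepsilon_J+2\varepsilon_{J+1-n}+\sigma(\varepsilon_n-\varepsilon_{n-1})$.
\end{lemma}

\begin{proof}
Both sides are invariant under the orthogonal group, so they are polynomials in $H$. Such a class $a$ is determined by $\langle a/(\tau-H)\rangle_Q$. By (C4), we may therefore compare the classes $[\cdot]$ of the corresponding functions on $\C^J$, modulo constants.

Put $\ell:=1+1/\tau$, so that $[\1_{\C^n}]=\ell^n$. By (C3), the cone $w\cdot w=0$ in $\C^n$ has class
$$Z_n=\frac{2\ell^n+(-1)^n(\ell-1)}{\ell+1}.$$
Let $\bar w$ be the projection of $w$ onto the subspace defining $Q_n$. Then $\chi(Q_n\cap w^\perp)$ is $\chi_{n-1}$ if $\bar w\cdot\bar w\neq0$. It is $1+\chi_{n-2}=\chi_{n-1}+(-1)^n$ if $\bar w\neq0=\bar w\cdot\bar w$, and it is one more than this if $\bar w=0$. So $\mathcal R\varepsilon_n$ corresponds to $\chi_{n-1}Z_J+((-1)^nZ_n+1)Z_{J-n}$. Adding these expressions for $n$ and $n-1$ gives
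$$(2n-4)Z_J+\frac{2\sigma(\ell-1)\ell^{n-1}+4\ell^{J+1-n}}{\ell+1}=(2n-4)Z_J+2Z_{J+1-n}+\sigma(Z_n-Z_{n-1}),$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
At a point of $\mathcal N$, call a block \emph{active} if $\lambda\neq0$ on it. In $\sigma^r\1_{\mathcal N}$, a singular block has weight $\sigma$. By Lemma~\ref{lem:block}, an inactive block therefore has the series $\op O_0+(\sigma-1)c\,\Pi$. An active block is the pushforward of $\sigma\psi_I$ from the bundle $\bigoplus_{s\in I}L_s\otimes\mathcal O_Q(-1)$. By (C4), this twist replaces $\tau$ by $\tau-H$. At $\tau=-1$, its series is $a\Pi$ with $a:=-\sigma c/(1+H+p-c)$. Hence a maximal run of active blocks has the series $\alpha\Pi$, where
$$\alpha:=\langle a+a\mathcal Ra+a\mathcal Ra\mathcal Ra+\cdots\rangle_Q=\langle(a^{-1}-\mathcal R)^{-1}1\rangle_Q.$$
The sum over all sequences of blocks is $\big((1+\alpha\Pi)^{-1}-\op O_0-(\sigma-1)c\,\Pi\big)^{-1}$. By \eqref{eq:rankone}, this is $\op G_\kappa$ for the power series $\kappa$ defined by
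\begin{equation}\label{eq:kappa}
\frac{\kappa p^2}{1-\kappa p}=(\sigma-1)c+\frac\alpha{1+\alpha}.
\end{equation}
Let $E_m$ be the number of critical points, with $E_0:=1$. Lemma~\ref{lem:euler} and \eqref{eq:total} give
\begin{equation}\label{eq:signed}
\sum_{m\geq0}E_m(-u)^m=\big(1-2u(1+\kappa)\big)^{-1}.
\end{equation}

It remains to compute $\kappa$. Put $v_n:=\langle(a^{-1}-\mathcal R)^{-1}\varepsilon_n\rangle_Q$, so that $v_0=v_1=0$ and $v_J=\alpha$. Apply the same functional to $(a^{-1}-\mathcal R)(\varepsilon_n-\varepsilon_{n-2})$. The result is $\chi_n-\chi_{n-2}=2$. Using Lemma~\ref{lem:radon} and $(1+H)(\varepsilon_n-\varepsilon_{n-2})=\varepsilon_n+\varepsilon_{n-1}$, we get, for $2\leq n\leq J$,
$$(1+p)v_n+(1-2c)v_{n-1}-(p-2c)v_{n-2}+2\sigma c(v_{J+1-n}-v_{J+2-n})=-2\sigma c(1+\alpha).$$
Substitute $v_n=-\sigma c(1+\alpha)(1-(-1)^nd_n)$. Then $d_0=1$, $d_1=-1$, and
\begin{equation}\label{eq:recurrence}
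(1+3p)(d_n-d_{n-1})+p(d_{n-1}-d_{n-2})=2p^2(d_{J+1-n}+d_{J+2-n}-d_n-d_{n-1}).
\end{equation}
This system is triangular at $p=0$, so its solution is unique. Define $\rho=-p+O(p^2)$, $A$, and $B$ by
$$\frac{\rho}{(1+\rho)^2}=t^-:=-\frac{p(1+p)}{1+2p},\qquad A:=1+3p+p\rho,\qquad B:=1+3p+p/\rho.$$
Then $AB=2p^2(1+2p)/(1+p)$, which is equivalent to $(\rho-1)AB=2p^2(1+\rho)(B-A)$. For the sequence $\tilde d_n:=A\rho^n+B\rho^{J+1-n}$, the two sides of \eqref{eq:recurrence} are the two sides of this identity multiplied by $\rho^{n-1}-\rho^{J+1-n}$. Constant sequences also satisfy \eqref{eq:recurrence}. Since $A-B\rho=(1+2p)(1-\rho)$, we obtain
$$d_J-1=-2\,\frac{\tilde d_J-\tilde d_0}{\tilde d_1-\tilde d_0}=-\frac{2(1+2p)(1-\rho^J)}{A-B\rho^J}.$$
The right side of \eqref{eq:kappa} equals $c(d_J-1)$. Solving for $\kappa$ gives
$$-\frac2\kappa=1+p\,\frac{(1+\rho)(1-\rho^{J-1})}{1-\rho^J}=1+p\,C_J(t^-),$$
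because the fraction satisfies the recursion of Definition~\ref{def:E}. Insert this into \eqref{eq:signed} and replace $u$ by $-u$. This replaces $p$ by $-p$ and $t^-$ by $t$, and it yields \eqref{eq:gf}.

Finally, an isolated zero of the holomorphic map $\nabla F$ persists under small perturbations. By part (b), we can perturb any instance to a regular design and general data. This proves the upper bound.
\end{proof}

\section{The Galois Group}\label{sec:galois}

Let $m,J\geq2$. Over a Zariski open set of $Y$, the variety $\mathcal C$ is a covering with $E(m,J)$ sheets. Its monodromy group $\Gamma$ is transitive, since $\mathcal C$ is irreducible. In the spirit of Harris \cite{harris}, we study pairs of sheets and construct a transposition.

\subsection{Pairs of critical points}

For $X\in(\C^{2\times J})^m$, define the polynomials of degree at most two
$$\Phi_s(X;\zeta):=e(\zeta)^\top(\K X)_sX_s^\top e^\perp(\zeta).$$
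Call $X$ \emph{good} if $X_s$ has rank two and $\Phi_s\not\equiv0$ for every $s$. Let $(z,\delta,\lambda)$ and $(z',\delta',\lambda')$ solve \eqref{eq:crit} for the same $Y$, and put $X:=\Lambda-\Lambda'$. Then
\begin{equation}\label{eq:pair}
X_s=e(z_s)\lambda_s^\top-e(z_s')\lambda_s'^\top,\qquad(\K X)_s=e^\perp(z_s')\delta_s'^\top-e^\perp(z_s)\delta_s^\top,
\end{equation}
and consequently
\begin{equation}\label{eq:phi}
\Phi_s(X;\zeta)=-(\delta_s\cdot\lambda_s'+\delta_s'\cdot\lambda_s)(\zeta-z_s)(\zeta-z_s').
\end{equation}
We call the pair \emph{good} if $X$ is good.

We also need the case in which the two points merge. Put $\dot e:=(0,1)^\top$, $U_{st}:=e_s^\top\K_{st}\dot e$, and $V_{st}:=\dot e^\top\K_{st}\dot e$. The kernel of the Hessian of $f$ is given by the linearization of \eqref{eq:crit} with $Y$ fixed:
\begin{equation}\label{eq:kernel}
M\dot\lambda=\dot z\delta-U(\dot z\lambda),\qquad\dot\delta=-V(\dot z\lambda)-U^\top\dot\lambda,\qquad\dot\delta_s\cdot\lambda_s+\delta_s\cdot\dot\lambda_s=0.
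\end{equation}
Here $\dot z\lambda$ has rows $\dot z_s\lambda_s^\top$, and similarly for $\dot z\delta$. For $\dot\Lambda_s=\dot z_s\dot e\lambda_s^\top+e_s\dot\lambda_s^\top$, the analogue of \eqref{eq:phi} is $\Phi_s(\dot\Lambda;\zeta)=\eta_s(\zeta-z_s)^2$, where $\eta_s:=\dot\delta_s\cdot\dot\lambda_s$. Along the line $(z+t\dot z,\lambda+t\dot\lambda)$, the coefficient of $t^3$ in $f$ is $-\sum_s\dot z_s\eta_s$.

\begin{lemma}\label{lem:fold}
There is a point of $\mathcal C$, with $D\neq0$ and all $\lambda_s\neq0$, at which the kernel \eqref{eq:kernel} is a line, $\dot\Lambda$ is good, and $\sum_s\dot z_s\eta_s\neq0$.
\end{lemma}

\begin{proof}
Let $W:=M^{-1}U$ and $P:=V-U^\top W$. For real $z$, the matrix $P$ is positive definite. We first show that, for general $z$,
\begin{equation}\label{eq:nonzero}
M_{11}W_{11}\neq U_{11},\qquad P_{s1}W_{s1}\neq0\quad(s\geq2).
\end{equation}
We have $M_{11}W_{11}-U_{11}=\frac12M_{11}\,\partial_{z_1}\log(D/M_{11})$. The function $D/M_{11}=\det M_{[2,m]}-b_1^2\det M_{[3,m]}/M_{11}$ depends on $z_1$, because $M_{11}$ has distinct roots. This proves the first claim.

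For the second, consider $v\in(\R^2)^m$ with $v_s\parallel e_s$ for $s\geq2$, $v_1\nparallel e_1$, and $e_s^\top(\K v)_s=0$ for all $s$. Such a $v$ is unique up to scale, and $v_s=-W_{s1}e_s$ and $(\K v)_s=P_{s1}e_s^\perp$ for $s\geq2$. It suffices to find one $z$ for which these vectors are nonzero. Choose $v_m\neq0$. For $s=m,\ldots,2$, choose $v_{s-1}\neq0$ so that $(\K v)_s$ is nonzero and orthogonal to $v_s$. Then $v_1^\top(\K v)_1=v^\top\K v>0$. So the point $z\in\mathcal B$ with $e_s\parallel v_s$ for $s\geq2$ and $e_1\perp(\K v)_1$ has the required property.

Fix a real $z$ satisfying \eqref{eq:nonzero}, and orthonormal vectors $w_1,w_2\in\R^J$. Take $\lambda_s=l_sw_1$ and $\delta_s=w_2$. With $a:=(l_s\dot z_s)_s$ and $\beta:=M^{-1}\dot z$, equations \eqref{eq:kernel} become
$$\dot\lambda_s=-(Wa)_sw_1+\beta_sw_2,\qquad\dot\delta_s=-(Pa)_sw_1-(U^\top\beta)_sw_2,\qquad\beta_s=l_s(Pa)_s.$$
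The last equations say that $\dot z$ lies in the kernel of $M^{-1}-(l_sP_{st}l_t)_{s,t}$. Start at $l_2=\cdots=l_m=0$ and $l_1^2=1/(P_{11}M_{11})$. There the determinant has a simple zero in $l_1$, and the kernel is given by $\beta=(1,0,\ldots,0)$. Moreover, $\eta_1=M_{11}W_{11}-U_{11}$ and $\eta_s=a_1^2P_{s1}W_{s1}$ for $s\geq2$, and these are nonzero.

For small $l_2,\ldots,l_m$, we can adjust $l_1$ to keep a one-dimensional kernel with $\beta_1=1$. Since $(Pa)_s\neq0$, the entries $\beta_2,\ldots,\beta_m$ range over an open set. We choose them so that all entries of $\beta$ and of $\dot z=M\beta$ are nonzero. Then $l_s\dot z_s\beta_s\neq0$, so each $\dot\Lambda_s$ has rank two. Finally, we may multiply each $(\delta_s,\lambda_s)$ by a nonzero constant and divide $\dot z_s$ by it. This preserves \eqref{eq:kernel}, $\dot\Lambda$, and the $\eta_s$, and a general choice of constants makes $\sum_s\dot z_s\eta_s\neq0$.
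\end{proof}

\begin{lemma}\label{lem:pairs}
The ordered good pairs, over all $Y$, form an irreducible variety of dimension $2mJ$.
\end{lemma}

\begin{proof}
Let $X$ be good, and let $z_s\neq z_s'$ be the roots of $\Phi_s$. Then \eqref{eq:pair} determines $\lambda_s,\lambda_s',\delta_s,\delta_s'$, and the vanishing of $\Phi_s$ at its two roots says that $\delta_s\cdot\lambda_s=\delta_s'\cdot\lambda_s'=0$. So the good pairs form the covering of an open set of $X$ obtained by adjoining the square roots of the $m$ discriminants of the $\Phi_s$. It is irreducible if no nonempty product of these discriminants is a square.

All the discriminants vanish at the vector $\dot\Lambda$ of Lemma~\ref{lem:fold}, and it suffices to show that their gradients there are independent. The $s$th gradient is a nonzero multiple of the gradient of $\Phi_s(\cdot\,;z_s)$, which is $\dot z_s(\K\Lambda^{(s)}+\Delta^{(s)})$. Here $\Lambda^{(s)}$ and $\Delta^{(s)}$ equal $e_s\lambda_s^\top$ and $e_s^\perp\delta_s^\top$ in position $s$, and zero elsewhere. Suppose that $\sum_sc_s(\K\Lambda^{(s)}+\Delta^{(s)})=0$. Multiplying the $t$th component by $e_t^\top$ gives $\sum_sM_{ts}c_s\lambda_s=0$ for all $t$. Since $D\neq0$, all $c_s$ vanish.
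\end{proof}

\subsection{The monodromy group}

\begin{lemma}\label{lem:transposition}
The group $\Gamma$ contains the transposition of a good pair.
\end{lemma}

\begin{proof}
Consider the point of Lemma~\ref{lem:fold}. By the splitting lemma, $f$ is locally the sum of a function of $Y$, a nondegenerate quadratic form, and $\zeta^3+t(Y)\zeta$. Exactly two critical points merge along the smooth hypersurface $\{t=0\}$, and a small loop around it exchanges them. Along this hypersurface, $\nabla t$ is a nonzero multiple of the kernel vector $\dot\Lambda$, which remains good. Take the loop near a general point $Y^0$ of the hypersurface, and let $z^0$ be the double critical point there.

We must show that the loop fixes every other sheet, including any that escape to infinity. Suppose that it moves a sheet $\Lambda$ to $\Lambda'\neq\Lambda$. The critical value of $f$ on a sheet has gradient $-\Lambda$ with respect to $Y$. The critical values on these two sheets are therefore distinct conjugate Puiseux series in $t$. Their difference has a leading term $\phi_0t^\omega$, where $\phi_0(Y^0)\neq0$ and $\omega$ is not an integer. As $\omega\neq0$, the direction of its gradient $\Lambda'-\Lambda$ converges to that of $\nabla t$, that is, to $\dot\Lambda$. So the pair is good, and by \eqref{eq:phi} both $z_s$ and $z_s'$ converge to the double root $z_s^0$ of $\Phi_s(\dot\Lambda;\cdot)$. Hence the two sheets are the ones that merge at $z^0$.
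\end{proof}

\begin{lemma}\label{lem:symmetric}
For general $Y$, every pair of distinct critical points is good, and $\Gamma$ is the full symmetric group.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:pairs} and~\ref{lem:transposition}, $\Gamma$ is transitive on the good pairs and contains the transposition of each of them. So the graph of good pairs is a disjoint union of cliques of equal size, at least two. It suffices to show that there is only one clique.

Take two points in different cliques. Suppose that $z_s=z_s'$ or $\lambda_s\parallel\lambda_s'$. Applying a transposition in the second clique gives the same relation between two members of that clique, which is impossible for a good pair. Hence every $X_s$ has rank two, and the set $S:=\{s:\Phi_s(X;\cdot)\equiv0\}$ is nonempty. The pair moves in a family of dimension $2mJ$. It is determined, up to finitely many choices, by $X$ and the $z_s,z_s'$ with $s\in S$. So $X$ ranges over a set of codimension at most $2|S|$.

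We now count conditions, choosing $X_1,\ldots,X_m$ in this order. For $s<m$, the identity $\Phi_s\equiv0$ imposes three independent affine conditions on $X_{s+1}$, because $X_s$ has rank two. Therefore $m\in S$ and $3(|S|-1)\leq2|S|$, that is, $|S|\leq3$. By symmetry, $1\in S$. Next, evaluate $\Phi_m$ at the two roots $\zeta_\pm$ of $e(\zeta)^\top(K_{m-1}+K_m)e(\zeta)$. For fixed $X_{m-1}$, this gives a nonzero quadratic equation in each of the two independent vectors $X_m^\top e^\perp(\zeta_\pm)$. If $m-1\notin S$, the codimension is thus at least $3|S|-1>2|S|$. So $m-1\in S$ and, by symmetry, $2\in S$. It follows that $m\leq3$.

First let $J=2$. Equip $\C^4$ with the quadratic form $\delta\cdot\lambda$. The vectors $(\delta_m,\lambda_m)$ of the critical points are isotropic. By \eqref{eq:phi}, the vectors of two distinct critical points are orthogonal exactly when the points lie in different cliques. If there are several cliques, then there are exactly two, and each spans a nondegenerate plane. Such a plane has only two isotropic lines, so $E(m,2)\leq4$. This contradicts Theorem~\ref{thm:count}.

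For $J>2$, pad general data for two series with zeros. The $E(m,2)$ nondegenerate critical points persist under perturbation, and their pairs remain good. So some clique has at least $12$ of the $12$ points if $m=2$, and at least $56$ of the $72$ points if $m=3$. As the cliques have equal size, there is only one.
\end{proof}

\subsection{Optimal breakpoints}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
(a) Fix a set of $k$ series, and consider the dense problem on them. By Lemma~\ref{lem:symmetric}, the coordinate $z_s$ takes $E(m,k)$ distinct values at the critical points. These are the roots of a polynomial with coefficients in $\Q(y)$. Its Galois group contains $\Gamma$, so it is the full symmetric group. By the quantitative Hilbert irreducibility theorem \cite{cohen}, the Galois group is preserved under specialization at all but $O(N^{TJ-1/2}\log N)$ integer points of $[-N,N]^{TJ}$. The data that are not general account for $O(N^{TJ-1})$ further points. Discard these exceptions for all $s$ and all sets of $k$ series.

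The slope changes of an optimal solution of \eqref{eq:problem} are supported on one of these sets, and its $z$ is optimal for the dense problem on that set. If $z$ lies in the cell, it is a critical point of that problem.

(b) Let $y^0$ be the given values, and let $i_s:=\max S_{s-1}$. The points $(x_i,y_i^0)$ with $i\in\{i_s-1,i_s,i_s+1\}$ are not collinear, and neither are those with $i\in\{i_s,i_s+1,i_s+2\}$. For some $\epsilon>0$, the same holds for all values within Euclidean distance $2\epsilon$ of $y^0$. A fit with such values has a breakpoint in each of the $m$ disjoint intervals $(x_{i_s-1},x_{i_s+1})$. It also has one in each of the $m$ disjoint intervals $(x_{i_s},x_{i_s+2})$. Hence $z_s\in(x_{i_s},x_{i_s+1})$ for every $s$, that is, $z$ lies in the cell.

If $\|y-y^0\|<\epsilon$, this applies to every fit whose loss is at most that of the given fit. For each support, the optimal loss for fixed $z$ is continuous on the closure of the cell, by Lemma~\ref{lem:profile}. So the minimum is attained, and only in the cell. Scaling $y$ does not change the optimal $z$, which gives the cone.
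\end{proof}

\section{Conclusion}

For regular designs and general data, we determined the algebraic degree of least-squares fitting with any number of shared breakpoints lying between observation times. The quadratic equation for one breakpoint is the first member of a family whose degrees are given by the continued fraction \eqref{eq:gf}. From two breakpoints on, the Galois group is the full symmetric group. Each single breakpoint then has the full degree of the problem, so the breakpoints cannot be found one at a time from smaller equations.

Several questions remain. We did not treat optimal solutions in which some breakpoints coincide with observation times, and for irregular designs we have only the upper bound. The constant in Theorem~\ref{thm:galois}(a) depends on the design and on $J$, so the theorem bounds the degree in terms of $m$ and not in terms of the encoding length of the data. It would also be interesting to know how many of the critical points can be real local minima, and to find the corresponding degrees for the $\ell_1$ and $\ell_\infty$ losses.

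\end{document}
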